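# The Latent Dimension of Manifold Scores: Osculating Spaces, Curvature, and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

For data on a $d$-dimensional linear subspace, the nonlinear part of a diffusion model's score is a function of $d$ coordinates. On a curved manifold, Zhang et al. (2026) isolated an additional interaction between tangential and normal motion, and approximated it with high-order ambient tensors. We determine how far such representations can be compressed. Let $\kappa$ be the ratio of noise level to reach, and let the target score accuracy be $\epsilon=\kappa^\gamma$. For every smooth closed manifold, the smallest latent dimension that attains this accuracy uniformly near the data is the dimension of its largest osculating space of order $\lceil\gamma/2\rceil$. In particular, $d$ coordinates suffice if and only if $\gamma\le2$. Osculating spaces also give the exact exponent of the denoiser's quantization complexity in the score matching loss. If only the reach is controlled and $\gamma>2$, the worst-case dimension of linear charts in $\mathbb R^D$ has order $\min\{D,(\kappa^2/\epsilon)^{2d/(d+8)}\}$, up to the cost of naming a chart. Curvature thus forces polynomially many coordinates, with an exponent below two in every intrinsic dimension.

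## 1 Introduction

The manifold hypothesis suggests that a denoising network can be narrow. If clean data have $d$ degrees of freedom, one expects to encode a noisy input by about $d$ numbers and to decode the denoised output from them. This is exactly right for linear subspaces (Chen et al., 2023), and it motivates bottlenecks in networks that predict clean images (Li and He, 2025).

Zhang et al. (2026) extend the linear theory to a manifold of reach $\tau$ in $\mathbb R^D$. They decompose the score around the nearest-point projection $\Pi$ and describe the projected point by $d$ local coordinates. Curvature leaves an interaction term that depends on the normal displacement $x-\Pi(x)$. Their network handles it through tensor powers of this displacement, which contribute a factor $D^{\lceil\gamma\rceil}$ to its size. For accuracy $\epsilon$ and density smoothness $\beta$, the exponent is

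$$
\gamma=\frac{\beta\log(1/\epsilon)}{\log(1/\epsilon)+\beta\log\tau}.
$$

Equivalently, $\epsilon=(\sigma/\tau)^\gamma$ at the noise level $\sigma=\epsilon^{1/\beta}$, near which their small-noise regime ends. A large gap separates these tensors from the $d$ coordinates of the linear case, and it raises two questions.

**Q1**: *On a given manifold, how many coordinates are needed to represent the score to a given accuracy?*

**Q2**: *Does the reach alone bound this number, independently of the ambient dimension?*

### 1.1 Contribution

We answer both questions with lower bounds and matching constructions. The linear term of the score is supplied for free, so the bounds concern only the denoiser. Write $\kappa=\sigma/\tau$.

**Theorem (Informal).** *Let the target accuracy be $\epsilon=\kappa^\gamma$.*

1. *On every smooth closed manifold, the least latent dimension for uniform approximation is the largest dimension of an osculating space of order $\lceil\gamma/2\rceil$. It exceeds $d$ exactly when $\gamma>2$, and it never exceeds $\binom{d+\lceil\gamma/2\rceil}{d}-1$.*
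2. *The osculating dimensions determine, to leading order, the number of bits needed to encode the denoiser's output in $L^2$.*
3. *Over all manifolds of reach $\tau$, and for $\gamma>2$, linear charts of dimension*
$$
\min\big\{D,\ (\kappa^2/\epsilon)^{2d/(d+8)}\big\}
$$
*are sufficient in $L^2$, up to a constant. They are also necessary, up to a constant and the logarithm of the number of charts.*

### 1.2 Related Work

Score approximation on manifolds is studied by Tang and Yang (2024), Azangulov et al. (2024), Yakovlev and Puchkin (2025), and Zhang et al. (2026). Fu et al. (2026) implement the projection with polynomial ambient cost, and Mu et al. (2026) treat general low-dimensional supports. These works give upper bounds. Azangulov et al. and Yakovlev and Puchkin already exploit the small linear span of a local polynomial patch, and Huang et al. (2026) use a second-order span under additional geometric assumptions. Replacing the manifold by a degree-$j$ patch at scale $\sigma$ moves it by a relative amount $\kappa^j$. We obtain error $\kappa^{2j}$ from the same number of coordinates and prove that this is optimal.

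Closest to our first result is Roheda et al. (2026, Lemma 1), who show that the denoiser's normal sensitivity is smaller than its tangential sensitivity by a factor of order $\kappa^2$. Gaps in the score Jacobian are also studied by Ventura et al. (2024), and the effect of curvature on local covariance by Little et al. (2017). Levine and Weiss (2026) observe that a bottleneck limits the dimension of generated samples. We know of no earlier exact formula for the latent dimension, or sharp rate under a reach bound.

Several of our tools are classical. Topological lower bounds for continuous encoders come from the theory of nonlinear widths (DeVore et al., 1989). Bounding singular values by piecewise polynomial approximation follows Birman and Solomyak (1977). Passing from a Jacobian bound to a ridge approximation by a Poincaré inequality follows Zahm et al. (2020).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(p,r)$ for a Euclidean ball, and $\pi_V$ for orthogonal projection onto a linear or affine subspace $V$. Positive constants $c,C$ may change between lines. The symbol $\tilde O$ hides powers of $\log(1/\sigma)$.

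## 2 Preliminary: Osculating Spaces and Denoisers

### 2.1 Manifold and Osculating Spaces

**Assumption 1.** $\mathcal M\subset\mathbb R^D$ is a compact $C^\infty$ manifold without boundary, of dimension $d\ge1$ and reach at least $\tau$. The data distribution $P$ has a density on $\mathcal M$ with values in $[C_f^{-1},C_f]$, where $C_f>1$.

No smoothness of the density is needed. We use three standard facts.

- **(F1)** The reach is at least $\tau$ if and only if $\operatorname{dist}(x-p,T_p\mathcal M)\le|x-p|^2/(2\tau)$ for all $x,p\in\mathcal M$ (Federer, 1959, Theorem 4.18).
- **(F2)** Unit-speed geodesics have acceleration at most $1/\tau$. Points at Euclidean distance $r<2\tau$ are joined by a geodesic of length at most $\pi r/2$ (Niyogi et al., 2008; Boissonnat et al., 2019).
- **(F3)** For $p\in\mathcal M$ and $r\le\tau/4$, we have $cr^d\le P(B(p,r))\le Cr^d$, with constants depending only on $d$ and $C_f$ (Aamari and Levrard, 2019).

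**Definition 1 (Osculating space).** The space $O_j(p)\subset\mathbb R^D$ is the span of the partial derivatives of orders $1,\dots,j$ of a local parametrization at $p$. Set $o_j(p)=\dim O_j(p)$ and $o_j=\max_p o_j(p)$.

This span does not depend on the parametrization. We have $O_1(p)=T_p\mathcal M$ and $o_j\le\binom{d+j}{d}-1$. Moreover $o_2>d$, since the second fundamental form is nonzero at a point of $\mathcal M$ farthest from the origin.

Suppose the derivative of order $j+1$ of every unit-speed geodesic has norm at most $\tau^{-j}$. Then

$$
\operatorname{dist}(x-p,O_j(p))\le C_j\,\tau^{-j}|x-p|^{j+1}\qquad(x,p\in\mathcal M).\tag{1}
$$

For $|x-p|<2\tau$ this is Taylor's theorem with (F2), and otherwise it is trivial. On any fixed $\mathcal M$, (1) holds with a constant depending on $\mathcal M$.

### 2.2 Diffusion Model

The forward process satisfies $X_t=\alpha_tX+\sqrt{h_t}Z$, where $X\sim P$, $Z$ is an independent standard Gaussian, $\alpha_t=e^{-t/2}$ and $h_t=1-\alpha_t^2$. Put $\sigma=\sqrt{h_t}/\alpha_t$ and $Y=X+\sigma Z$. Let $\mu_y$ be the posterior of $X$ given $Y=y$, and let $m(y)$ be its mean. Differentiation gives

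$$
\nabla\log p_t(x)=\frac{\alpha_tm(x/\alpha_t)-x}{h_t},\qquad \nabla m(y)=\frac{\operatorname{Cov}(\mu_y)}{\sigma^2}.\tag{2}
$$

Replacing $m$ by $\hat m$ produces a score $\hat s$ with $\sqrt{h_t}\,|\hat s-\nabla\log p_t|=|\hat m-m|/\sigma$. We therefore define

$$
\operatorname{err}_2(\hat m)=\frac{(\mathbb E|\hat m(Y)-m(Y)|^2)^{1/2}}{\sigma},\qquad
\operatorname{err}_\infty(\hat m)=\sup_{y\in\mathcal K_R}\frac{|\hat m(y)-m(y)|}{\sigma},
$$

where $\mathcal K_R=\{y:\operatorname{dist}(y,\mathcal M)\le R\}$. The bound $\operatorname{err}_2\le\epsilon$ means squared score error at most $\epsilon^2/h_t$. This is the normalization of Zhang et al. (2026), who derive their guarantee from a uniform bound on the tube of radius $R=2\sigma\sqrt{D\log(1/\epsilon)}$.

## 3 Latent Dimension on a Fixed Manifold

In this section $P$ is fixed and $\sigma\to0$. Constants may depend on $P$ and on the stated parameters, but not on $\sigma$ or $R$.

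### 3.1 Warmup: Linear Subspace Data

If the data lie in an affine subspace $A$, then $m(y)=f(\pi_Ay)$ for some $f:A\to A$. Consequently,

$$
m(y)-y=\underbrace{f(\pi_Ay)-\pi_Ay}_{\text{parallel to }A}\;-\;\underbrace{(y-\pi_Ay)}_{\text{orthogonal to }A}.\tag{3}
$$

The denoiser passes through $\dim A$ coordinates without error. For curved data, we allow both the encoder and the latent space to be nonlinear.

**Definition 2 (Latent dimension).** A map $\hat m$ on $\mathcal K_R$ has latent dimension at most $k$ if $\hat m=\psi\circ\phi$, where $\phi$ is a continuous map into a metric space of covering dimension at most $k$, and $\psi$ is arbitrary.

Admissible latent spaces include $\mathbb R^k$ and all $k$-dimensional manifolds. The latent space may be $\mathcal M$ itself, so the global topology of the data causes no obstruction.

### 3.2 Uniform Approximation

**Theorem 1 (Exact latent dimension).** *Suppose Assumption 1 holds and fix $j\ge1$. There are $c,C>0$ such that, whenever $\sigma\le R\le c$:*

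1. *some $\hat m$ of latent dimension at most $o_j$, with a continuous decoder, has $\operatorname{err}_\infty(\hat m)\le C(R/\sigma)\kappa^{2j}$;*
2. *every $\hat m$ of latent dimension less than $o_j$ has $\operatorname{err}_\infty(\hat m)\ge c(R/\sigma)\kappa^{2j-2}$.*

*Hence, for fixed $\gamma>0$ and $R/\sigma=\tilde O(1)$, the least latent dimension that achieves error $\tilde O(\kappa^\gamma)$ is $o_{\lceil\gamma/2\rceil}$.*

The proof is in Appendix A.2. The manifold need not be generic, and $o_j(p)$ may vary with $p$.

**When $d$ Coordinates Suffice.** Since $o_2>d$, a $d$-dimensional representation achieves order $\kappa^2$ and no higher order. At the noise level $\sigma=\epsilon^{1/\beta}$ of Zhang et al. (2026), it reaches accuracy $\tilde O(\epsilon)$ exactly when $\beta\le2$.

**Dependence on the Embedding.** For $\gamma>2$, a round sphere needs $d+1$ coordinates and the product of $d$ circles in $\mathbb R^{2d}$ needs $2d$. A manifold containing a piece of $u\mapsto(u^\alpha)_{1\le|\alpha|\le j}$ has $o_j=\binom{d+j}{d}-1$, so the general upper bound is attained.

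**Why the Order Is Halved.** A direction orthogonal to $O_j(p)$ influences the posterior at relative order $\kappa^j$. The posterior can also move in that direction only at order $\kappa^j$. Because $\nabla m$ is symmetric and positive semidefinite, a suitable encoder pays the product of these factors.

### 3.3 Approximation in the Score Matching Loss

In $L^2$, an unrestricted decoder can imitate a space-filling curve. We therefore count information instead of coordinates. Let $N_\sigma(\epsilon)$ be the least number of values taken by a measurable $\hat m$ with $\operatorname{err}_2(\hat m)\le\epsilon$.

**Theorem 2 (Exact code length).** *Suppose Assumption 1 holds. Fix $\gamma,a>0$ and set*

$$
H(\gamma)=d+\max_{p\in\mathcal M}\int_0^\gamma o_{\lceil s/2\rceil}(p)\,\mathrm ds .
$$

*For all sufficiently small $\sigma$,*

$$
c\,\sigma^{-H(\gamma)}\le N_\sigma(a\kappa^\gamma)\le\sigma^{-H(\gamma)}\log^C(1/\sigma).
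$$

The proof is in Appendix A.3. Encoding a clean sample to the same precision takes order $\sigma^{-d(1+\gamma)}$ values, and $H(\gamma)>d(1+\gamma)$ whenever $\gamma>2$. A denoised sample then carries more information than a clean one.

**Lipschitz Decoders.** Suppose $\psi:[-1,1]^k\to\mathbb R^D$ has Lipschitz constant $\sigma^{-o(1)}$, and some measurable encoder achieves $\operatorname{err}_2=O(\kappa^\gamma)$ with it. Rounding the code gives the same order of error with $\sigma^{-k(1+\gamma)-o(1)}$ values. Thus $k\ge H(\gamma)/(1+\gamma)$, which exceeds $d$ for $\gamma>2$.

## 4 Latent Dimension under a Curvature Bound

The constants in Section 3 involve high derivatives of $\mathcal M$. We now seek bounds that are uniform over the manifold and the ambient dimension.

For an integer $q\ge2$, let $\mathcal P_q(\tau)$ consist of the distributions satisfying Assumption 1 whose unit-speed geodesics have $i$-th derivative bounded by $\tau^{1-i}$ for $2\le i\le q$. By (F2), the case $q=2$ imposes nothing beyond the reach.

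**Definition 3 (Chart model).** An $(N,k)$ *chart model* consists of affine subspaces $A_1,\dots,A_N$ of dimension at most $k$, maps $f_i:A_i\to A_i$, and a selector $i(y)$. Its output is $f_{i(y)}(\pi_{A_{i(y)}}y)$.

An $(N,k)$ *expert model* selects among $N$ maps, each of which either depends on only $k$ linear functionals of $y$, or takes values in an affine subspace of dimension at most $k$. All maps and selectors are measurable and otherwise unrestricted.

A chart model has the exact orthogonal decomposition (3) on each chart, with no interaction term. Every chart model is an expert model.

**Theorem 3 (Sharp chart dimension).** *Fix $d,q,C_f$ and $\eta>0$. There are $c,C>0$, depending only on these parameters, with the following property. Suppose*

$$
\sigma\le\tau\le c,\qquad \kappa^2\log(1/\sigma)\le c,\qquad 0<\epsilon\le\kappa^{2q-2+\eta},
$$

*and define*

$$
k_*=\min\Big\{D,\ \big(\kappa^{2q-2}/\epsilon\big)^{\frac{2d}{d+4q}}\Big\}.
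$$

1. *Every $P\in\mathcal P_q(\tau)$ has a chart model with $N\le C\sigma^{-d}$, $k\le Ck_*$ and $\operatorname{err}_2\le\epsilon$.*
2. *If $D\ge C$, there is a uniform distribution $P\in\mathcal P_q(\tau)$ on a connected manifold for which every expert model with $\operatorname{err}_2\le\epsilon$ satisfies $k+\log N\ge ck_*$.*

The proof is in Appendix B. The two bounds on $k$ match up to constants once $k_*$ exceeds a large multiple of $\log(1/\sigma)$. The hard manifold depends on $(\sigma,\epsilon,\tau,D)$. Its density is constant, so no Hölder assumption on the density removes the lower bound.

**Dependence on Dimension.** Approximating a patch of radius $\sigma$ to relative accuracy $\epsilon$ by tangent planes uses order $(\kappa/\epsilon)^{d/2}$ directions. The score needs only $(\kappa^2/\epsilon)^{2d/(d+8)}$, and this exponent stays below two as $d$ grows. The condition on the noise does not involve $D$.

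**Consequence for Networks.** Taking $N=1$ shows that the first and last hidden layers of an accurate feedforward denoiser need width at least $ck_*$, for any activation. A blend of $s$ active charts out of $N$ needs $s(k+1+\log N)\ge ck_*$, since its output lies in the span of those charts. Interior bottlenecks obey a similar bound.

**Corollary 1.** *For the distribution in Theorem 3(2), let $\hat m=\psi\circ\phi$, where $\phi:\mathbb R^D\to\mathbb R^k$ is measurable and $\psi$ is a ReLU network with $L$ hidden layers of width at most $W$ and arbitrary weights. If $\operatorname{err}_2(\hat m)\le\epsilon$, then*

$$
k\,\big(1+L\log(W+1)\big)\ge ck_*.
$$

*Proof.* Each layer cuts every current affine region of $\mathbb R^k$ into at most $\sum_{i\le k}\binom Wi\le(W+1)^k$ regions. The image of $\psi$ therefore lies in at most $(W+1)^{kL}$ affine subspaces of dimension at most $k$. Apply Theorem 3(2). ∎

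### 4.1 Proof Sketch of Theorem 3

**Step 1. Factoring the Jacobian.** Near a point of $\mathcal M$, in units of $\sigma$, we write $\nabla m$ as an operator $\int\Phi(x)\otimes x\,\mathrm d\nu(x)$. Each factor lies within order $\kappa^{q-1}k^{-q/d}$ of a subspace of dimension $O(k)$.

**Step 2. Multiplying the errors.** Removing both subspaces leaves an operator whose nuclear norm is bounded by the product of these errors. Truncating its singular values gains a further factor $k^{-1/2}$. A Poincaré inequality converts this into a chart model with error $\kappa^{2q-2}k^{-1/2-2q/d}$.

**Step 3. Constructing a hard manifold.** We place $n$ small bumps in each cell of side $\sigma$, pointing in orthogonal normal directions. The denoiser responds to all $n$ noise coordinates with gain $\kappa^{2q-2}n^{-1-2q/d}$. A model with $k+\log N\ll n$ misses a constant fraction of this response.

## 5 Conclusion

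The curvature interaction in a manifold score has an exact cost in latent coordinates. On a fixed manifold the cost is an osculating dimension, of half the order suggested by Taylor expansion. Under a reach bound alone it is polynomial in the accuracy. Our upper bounds count coordinates and do not bound the number of network weights. Our lower bounds concern score accuracy, and do not exclude samplers whose drift differs from the score.

## References

- E. Aamari and C. Levrard (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*.
- I. Azangulov, G. Deligiannidis and J. Rousseau (2024). Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.
- J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*.
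- M. Birman and M. Solomyak (1977). Estimates of singular numbers of integral operators. *Russian Mathematical Surveys*.
- J.-D. Boissonnat, A. Lieutier and M. Wintraecken (2019). The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *Journal of Applied and Computational Topology*.
- M. Chen, K. Huang, T. Zhao and M. Wang (2023). Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*.
- R. DeVore, R. Howard and C. Micchelli (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*.
- H. Federer (1959). Curvature measures. *Transactions of the AMS*.
- G. Fu, T. Suzuki, W. S. Lee and A. Nitanda (2026). Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
- W. Huang et al. (2026). Provably learning diffusion models under the manifold hypothesis: collapse and refine. arXiv:2605.20235.
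- W. Hurewicz and H. Wallman (1941). *Dimension Theory*. Princeton University Press.
- I. Levine and Y. Weiss (2026). Diffusion models, denoiser architecture and creativity. arXiv:2605.16415.
- T. Li and K. He (2025). Back to basics: let denoising generative models denoise. arXiv:2511.13720.
- A. Little, M. Maggioni and L. Rosasco (2017). Multiscale geometric methods for data sets I. *Applied and Computational Harmonic Analysis*.
- X. Mu et al. (2026). Score approximation for diffusion models on arbitrary low-dimensional structures. arXiv:2606.19894.
- P. Niyogi, S. Smale and S. Weinberger (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*.
- S. Roheda, R. Chowdhury, A. S. Unde and A. Bala (2026). Polynomial denoisers on the image manifold: Volterra networks for self-contained pixel diffusion. arXiv:2611.10857.
- R. Tang and Y. Yang (2024). Adaptivity of diffusion models to manifold structures. *AISTATS*.
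- E. Ventura et al. (2024). Manifolds, random matrices and spectral gaps: the geometric phases of generative diffusion. arXiv:2410.05898.
- K. Yakovlev and N. Puchkin (2025). Generalization error bound for denoising score matching under relaxed manifold assumption. arXiv:2502.13662.
- O. Zahm, P. Constantine, C. Prieur and Y. Marzouk (2020). Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM Journal on Scientific Computing*.
- Z. Zhang, K. Huang, T. Zhao, M. Wang and M. Chen (2026). Diffusion model for manifold data: score decomposition, curvature, and statistical complexity. arXiv:2603.20645.

## A Proofs in Section 3

Here $P$ is fixed, so $\kappa$ and $\sigma$ are comparable, and $P(B(p,r))\le Cr^d$ for all $r$. We take $\sigma\le R$ sufficiently small.

### A.1 Posterior and Jacobian Bounds

For $p\in\mathcal M$ and a constant $b\ge0$, define the convex set

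$$
U_p(b)=\{y:\ |y-p|\le\tau/4,\ \ |\pi_{T_p\mathcal M}(y-p)|\le b\sigma\}.
$$

**Lemma 1.** *For $y\in U_p(b)$ and $x\in\mathcal M$,*

$$
c\sigma^{-d}e^{-|x-p|^2/\sigma^2}\le\frac{\mathrm d\mu_y}{\mathrm dP}(x)\le C\sigma^{-d}e^{-|x-p|^2/(3\sigma^2)}.
$$

*In particular, $\int|x-p|^i\,\mathrm d\mu_y\le C_i\sigma^i$ and $|m(y)-p|\le C\sigma$. The constants are uniform in $p$.*

*Proof.* Put $r=|x-p|$. The posterior density is proportional to $\exp\{(\langle y-p,x-p\rangle-r^2/2)/\sigma^2\}$. By (F1), $|\langle y-p,x-p\rangle|\le b\sigma r+r^2/8$. The exponent therefore lies between $-r^2/\sigma^2-C$ and $-r^2/(3\sigma^2)+C$. Summing over shells of width $\sigma$ and using the volume bounds shows that the normalizer has order $\sigma^d$. The same sum bounds the moments. ∎

We will also use the following observation. If $y\in\mathcal K_R$, $p\in\mathcal M$ and $|p-\Pi(y)|\le b_0\sigma$, then

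$$
|y-p|\le(1+b_0)R\quad\text{and}\quad y\in U_p(b)\tag{4}
$$

for a constant $b$. Indeed, $y-\Pi(y)$ is normal at $\Pi(y)$, and the tangent projection is a Lipschitz function of the base point.

**Lemma 2.** *For $y,y'\in U_p(b)$, the difference $v=m(y)-m(y')$ satisfies*

$$
|v|\le2|\pi_{O_j(p)}v|+C\sigma^{2j}|y-y'|.
$$

*Proof.* Let $u=y-y'$, and let $\Sigma$ be the average of $\nabla m$ along the segment from $y'$ to $y$. Then $v=\Sigma u$ and $\Sigma\succeq0$. For a unit vector $e\perp O_j(p)$, equations (1) and (2) and Lemma 1 give $\langle e,\Sigma e\rangle\le C\sigma^{2j}$. By Cauchy–Schwarz for $\Sigma$,

$$
\langle e,v\rangle^2\le\langle e,\Sigma e\rangle\langle u,\Sigma u\rangle\le C\sigma^{2j}|u||v|.
$$

Hence $|v|\le|\pi_{O_j(p)}v|+|v|/2+C\sigma^{2j}|u|$. Rearrange. ∎

**Lemma 3.** *Fix $p\in\mathcal M$ and $j\ge1$. There is $c>0$ such that*

$$
\langle v,\nabla m(y)v\rangle\ge c\sigma^{2j-2}|v|^2
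$$

*whenever $\sigma\le c$, $|y-p|\le c$ and $v\in O_j(p)$.*

*Proof.* Let $F$ be a local parametrization with $F(0)=p$. For a unit vector $v\in O_j(p)$, the function $f_v=\langle v,F\rangle$ has a nonzero derivative at $0$ of some order between $1$ and $j$. By compactness,

$$
\sum_{1\le|\alpha|\le j}|\partial^\alpha f_v(u)|^2\ge c
$$

for all such $v$ and all $u$ near $0$.

Write $\Pi(y)=F(u)$, and let $W$ be uniform on the unit ball of $\mathbb R^d$. Lemma 1 at $\Pi(y)$ shows that $\mu_y$ dominates a constant multiple of the law of $F(u+\sigma W)$. Thus

$$
\operatorname{Var}_{\mu_y}\langle v,X\rangle\ge c\operatorname{Var}f_v(u+\sigma W).
$$

By equivalence of norms on polynomials modulo constants, the degree-$j$ Taylor polynomial of $f_v(u+\sigma W)$ has standard deviation at least $c\sigma^j$. The remainder is $O(\sigma^{j+1})$. Now apply (2). ∎

### A.2 Proof of Theorem 1

**Upper bound.** For $y\in\mathcal K_R$, Lemma 1 gives $|m(y)-\Pi(y)|\le C\sigma$. Hence $p(y)=\Pi(m(y))$ is well defined and continuous, and (4) holds with $p=p(y)$.

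For $w\in\mathbb R^D$, let $J_pw$ be the polynomial on $\mathbb R^D$ given by

$$
(J_pw)(v)=\sum_{i=1}^j\big\langle w,\ \nabla^i\mathrm{Exp}_p(0)\big[(\pi_{T_p\mathcal M}v)^{\otimes i}\big]\big\rangle .
$$

The linear map $J_p$ depends continuously on $p$ and has kernel $O_j(p)^\perp$. Define the encoder

$$
\phi(y)=\big(p(y),\ J_{p(y)}(m(y)-p(y))\big).
$$

Its image $\mathcal Z$ is compact. Since $m(y)-p(y)$ is normal at $p(y)$, the fiber of $\mathcal Z$ over $p$ lies in a vector space of dimension $o_j(p)-d$. For a continuous map between compact metric spaces, the dimension of the domain is at most that of the target plus the largest dimension of a fiber (Hurewicz and Wallman, 1941, Theorem VI 7). Therefore $\dim\mathcal Z\le o_j$.

If $\phi(y)=\phi(y')$, the two points share the same $p$, and $m(y)-m(y')\perp O_j(p)$. Lemma 2 and (4) give $|m(y)-m(y')|\le CR\sigma^{2j}$. By compactness, $\mathcal Z$ has a finite open cover such that $m$ oscillates by at most $2CR\sigma^{2j}$ on each preimage. Choose one value of $m$ from each preimage and combine these values with a subordinate partition of unity. This is a continuous decoder with the required error.

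**Lower bound.** We first prove a classical fact: a continuous map $\phi$ from the closed ball $B(0,R)\subset\mathbb R^n$ to a space of covering dimension less than $n$ has a fiber of diameter at least $R$.

Suppose not. By compactness, the image has a finite open cover whose preimages have diameter at most some $R'<R$. Refine it so that each point lies in at most $n$ sets. Take a subordinate partition of unity $(\chi_i)$, choose a point $y_i$ in each preimage, and set $g(y)=\sum_i\chi_i(\phi(y))y_i$. Then $|g(y)-y|\le R'$, and the image of $g$ lies in finitely many simplices of dimension at most $n-1$. For every $|z|\le R-R'$, however, Brouwer's theorem applied to $y\mapsto z+y-g(y)$ gives a solution of $g(y)=z$. The image thus contains a ball, a contradiction.

Now choose $p$ with $o_j(p)=o_j$. The ball of radius $R$ about $p$ in $p+O_j(p)$ lies in $\mathcal K_R$. An encoder of smaller latent dimension assigns the same code to two points $y,y'$ of this ball with $|y-y'|\ge R$. Integrating Lemma 3 along their segment gives $|m(y)-m(y')|\ge cR\sigma^{2j-2}$. The decoder errs by at least half this amount at one of the two points. ∎

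### A.3 Proof of Theorem 2

Put $j=\lceil\gamma/2\rceil$ and $I(p)=\int_0^\gamma o_{\lceil s/2\rceil}(p)\,\mathrm ds$.

**Upper bound.** Take $R=\sigma\log(1/\sigma)$. By (4), the tube $\mathcal K_R$ is covered by $C\sigma^{-d}$ sets $V_p=U_p(b)\cap B(p,2R)$, where $p$ ranges over a $\sigma$-net of $\mathcal M$. Set $r_i=R\sigma^{\min(2i,\gamma)}$ for $0\le i\le j$. The set $m(V_p)$ has diameter at most $Cr_0$.

Any subset of $m(V_p)$ of diameter at most $Cr_{i-1}$ splits into $C(r_{i-1}/r_i)^{o_i(p)}$ pieces whose projections onto $O_i(p)$ have diameter at most $r_i$. By Lemma 2, the pieces themselves have diameter at most $Cr_i$. After $j$ steps, $m(V_p)$ is covered by $C\sigma^{-I(p)}$ sets of diameter at most $CR\sigma^\gamma$.

Subdividing in $\mathbb R^D$ reduces the diameter to $a\sigma\kappa^\gamma/2$ and multiplies the count by $C\log^D(1/\sigma)$. Finally, $m$ is bounded, and $\mathbb P(Y\notin\mathcal K_R)$ decays faster than every power of $\sigma$. A constant output outside the tube completes the construction.

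**Lower bound.** Choose $p$ maximizing $I(p)$. Set $S=O_j(p)$ and $\Delta_i=o_i(p)-o_{i-1}(p)$, with $o_0(p)=0$. Apply Lemma 3 at each order $i\le j$. By the min–max principle, for $y$ near $p$, the compression of $\nabla m(y)$ to $S$ has at least $o_i(p)$ eigenvalues of size at least $c\sigma^{2i-2}$. Its determinant is therefore at least $c\prod_{i\le j}\sigma^{(2i-2)\Delta_i}$.

For a small fixed $r_0$, the event $\mathcal A=\{|X-p|\le r_0,\ |Z|\le1\}$ has probability $\rho_0>0$ independent of $\sigma$. Condition on $X$ and $\pi_{S^\perp}Z$. The values of $\pi_SZ$ allowed by $\mathcal A$ form a convex set. On this set, $\pi_SZ\mapsto\pi_Sm(Y)$ has positive definite derivative, so it is injective, and its Jacobian determinant is at least $c\prod_i\sigma^{(2i-1)\Delta_i}$.

Fix $z\in\mathbb R^D$ and a constant $L$. A change of variables bounds the conditional probability of $\mathcal A\cap\{|m(Y)-z|\le L\sigma^{1+\gamma}\}$ by

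$$
C_L\,\sigma^{\sum_i\Delta_i(\gamma-2i+2)}=C_L\,\sigma^{I(p)}.
$$

On $\mathcal A$, Lemma 1 gives $|m(Y)-X|\le C\sigma$. The event above thus also requires $|X-z|\le C\sigma$, which has probability at most $C\sigma^d$. Its total probability is at most $C_L\sigma^{H(\gamma)}$.

If $\operatorname{err}_2(\hat m)\le a\kappa^\gamma$, Chebyshev's inequality provides a constant $L$ such that $|\hat m(Y)-m(Y)|>L\sigma^{1+\gamma}$ has probability at most $\rho_0/2$. A union bound over the $N$ values of $\hat m$ gives $\rho_0/2\le C_LN\sigma^{H(\gamma)}$. ∎

## B Proofs in Section 4

Constants now depend only on $d,q,C_f,\eta$. The hypotheses allow us to take both $\tau$ and $\kappa$ as small as needed.

### B.1 Proof of Theorem 3(1)

If $k_*=D$, use the single chart $\mathbb R^D$. Otherwise, let $k\ge k_*$ be an integer, so that $k\ge\kappa^{-2d\eta/(d+4q)}$. Fix an integer $\ell\ge q$, depending only on $d,q,\eta$, such that

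$$
k^{-(\ell-q)/d}\le\kappa^{q-1},\tag{5}
$$

and set $\theta=1/(2000\ell)$.

By (F3), $\mathcal M$ splits into $N\le C\sigma^{-d}$ measurable cells, each contained in a ball of radius $\sigma$ centered on $\mathcal M$. Fix a cell of positive mass. Translate its center to $0$ and divide lengths by $\sigma$, keeping the names $\mathcal M$ and $m$. Let $\nu$ be the rescaled image of $\sigma^{-d}P$. Let $Q$ be the law of $Y$ given that $X$ lies in the cell. Thus $Q$ is a standard Gaussian convolved with a measure on the unit ball.

The noise condition ensures $\nu(\mathcal M)=\sigma^{-d}\le e^{\theta/(16\kappa^2)}$. Together with (F3), this gives

$$
\nu(B(x,\delta))\ge c\delta^d\quad(x\in\mathcal M,\ \delta\le1),\qquad \nu(B(0,r))\le C(1+r)^de^{\theta r^2}\quad(r>0).\tag{6}
$$

**Step 1. Factoring the Jacobian.** For all $x\in\mathbb R^D$, define

$$
S(y)=\int e^{\langle y,x'\rangle-|x'|^2/2}\,\mathrm d\nu(x'),\qquad
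\rho(y,x)=\frac{e^{\langle y,x\rangle-|x|^2/2}}{S(y)},\qquad
\Phi(x)=\rho(\cdot,x)\,(x-m(\cdot)).
$$

We view $\Phi(x)$ as an element of $\mathcal H=L^2(Q;\mathbb R^D)$. By (2), the operator $T:\mathbb R^D\to\mathcal H$ given by $Tv=\nabla m(\cdot)v$ satisfies

$$
Tv=\int\Phi(x)\langle x,v\rangle\,\mathrm d\nu(x).\tag{7}
$$

**Lemma 4.** *If $\operatorname{dist}(x,\mathcal M)\le1$, then for $i\ge0$ and unit vectors $v_1,\dots,v_i$,*

$$
\|\nabla^i\Phi(x)[v_1,\dots,v_i]\|_{\mathcal H}\le C_i\,e^{-|x|^2/100}.
$$

*Proof.* Let $b$ be the $\nu$-barycenter of a unit ball centered on $\mathcal M$. Jensen's inequality and (6) give $S(y)\ge c\exp(\langle y,b\rangle-|b|^2/2)$. We may choose one such barycenter $b_1$ with $|b_1-x|\le2$, and another $b_0$ with $|b_0|\le1$. Take the geometric mean of the two bounds, with weights $15/16$ and $1/16$. This yields

$$
\log\rho(y,x)\le C+\langle y,u\rangle-\frac{|x|^2}{32}+2|x|,
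$$

where $u=x-\frac{15}{16}b_1-\frac1{16}b_0$ satisfies $|u|\le|x|/16+2$. Since $\|e^{\langle Y,u\rangle}\|_{L^8(Q)}\le e^{|u|+4|u|^2}$, we obtain

$$
\|\rho(\cdot,x)\|_{L^8(Q)}\le Ce^{-|x|^2/80}.
$$

Minkowski's inequality and (6) then give $\|m\|_{L^8(Q)}\le C$.

The derivative in the statement equals $\rho(y,x)$ times a finite sum of terms. Each term is a product of scalars $\langle y-x,v_a\rangle$ and $\langle v_a,v_{a'}\rangle$ with one vector, either $x-m(y)$ or some $v_a$. Every fixed moment of $\langle Y,v_a\rangle$ is bounded independently of $D$. Hölder's inequality with exponents $8,8,4$ bounds the norm by $C_i(1+|x|)^{i+1}e^{-|x|^2/80}$. ∎

**Step 2. Approximating both factors.** For integers $s\ge0$, set

$$
\mathcal M_s=\{x\in\mathcal M:s\le|x|<s+1\},\qquad \delta_s=k^{-1/d}e^{2\theta s^2}.
$$

Whenever $\delta_s\le1$, choose a maximal $\delta_s$-separated subset of $\mathcal M_s$. Let $\mathcal U$ be the union of these sets and $\{0\}$. By (6),

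$$
|\mathcal U|\le1+Ck\sum_{s\ge0}e^{-2d\theta s^2}(s+3)^de^{\theta(s+2)^2}\le Ck.
$$

Let $E\subset\mathbb R^D$ be the span of the points $u\in\mathcal U$ and the spaces $O_{q-1}(u)$. Let $F\subset\mathcal H$ be the span of all $\nabla^i\Phi(u)[v_1,\dots,v_i]$ with $u\in\mathcal U$, $0\le i<\ell$ and $v_a\in O_{q-1}(u)$. Both spaces have dimension at most $Ck$. We claim that, for $x\in\mathcal M_s$,

$$
\operatorname{dist}(x,E)\le C(s+1)^q\kappa^{q-1}\delta_s^q,\qquad
\operatorname{dist}(\Phi(x),F)\le Ce^{-s^2/200}\big(\kappa^{q-1}\delta_s^q+\delta_s^\ell\big).\tag{8}
$$

If $\delta_s>1$, these follow from (1) at $0$ and from Lemma 4 with $i=0$.

If $\delta_s\le1$, choose $u\in\mathcal U\cap\mathcal M_s$ within $\delta_s$ of $x$. Write $x=u+v+w$, where $v$ is the projection of $x-u$ onto $O_{q-1}(u)$. Then $|v|\le\delta_s$, and (1) gives $|w|\le C\kappa^{q-1}\delta_s^q$. This proves the first bound. Lemma 4 applies throughout $B(u,\delta_s)$. It bounds $\|\Phi(x)-\Phi(u+v)\|_{\mathcal H}$ by $Ce^{-s^2/200}|w|$. It also places $\Phi(u+v)$ within $Ce^{-s^2/200}\delta_s^\ell$ of its Taylor polynomial of degree $\ell-1$ at $u$, which belongs to $F$. This proves (8).

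Set $T_0=\pi_{F^\perp}T\pi_{E^\perp}$. By (5)–(8), its nuclear norm satisfies

$$
\begin{aligned}
\|T_0\|_*&\le\int\operatorname{dist}(x,E)\operatorname{dist}(\Phi(x),F)\,\mathrm d\nu(x)\\
&\le C\kappa^{2q-2}k^{-2q/d}\sum_{s\ge0}(s+2)^{q+d}e^{-s^2/200+4\ell\theta s^2+\theta(s+1)^2}
\le C\kappa^{2q-2}k^{-2q/d}.
\end{aligned}
$$

The operator $T-T_0$ has rank at most $\dim E+\dim F$. Removing the $k$ largest singular values of $T_0$ leaves Hilbert–Schmidt norm at most $\|T_0\|_*/\sqrt k$. Hence $T$ is within this Hilbert–Schmidt distance of an operator $T_1$ of rank at most $Ck$. With $V=(\ker T_1)^\perp$, we conclude that

$$
\big(\mathbb E_Q\|\nabla m(Y)\pi_{V^\perp}\|_{\mathrm F}^2\big)^{1/2}=\|T\pi_{V^\perp}\|_{\mathrm{HS}}\le C\kappa^{2q-2}k^{-1/2-2q/d}.\tag{9}
$$

**Step 3. Building the chart.** A standard Gaussian convolved with any probability measure on the unit ball satisfies $\operatorname{Var}f\le e^4\,\mathbb E|\nabla f|^2$, in every dimension (Bardet et al., 2018, Theorem 1.2). This applies to $Q$. It also applies to the conditional law of $\pi_{V^\perp}Y$ given $\pi_VY$, because $\pi_{V^\perp}Z$ is independent of $(X,\pi_VZ)$.

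Let $z_0=\mathbb E_Q\,\pi_{V^\perp}m(Y)$ and $A=z_0+V$. Define

$$
f(\pi_Ay)=z_0+\mathbb E_Q\big[\pi_Vm(Y)\mid\pi_VY=\pi_Vy\big].
$$

Apply the unconditional inequality to $\pi_{V^\perp}m$ and the conditional one to $\pi_Vm$. Since $\nabla m$ is symmetric,

$$
\mathbb E_Q|f(\pi_AY)-m(Y)|^2\le2e^4\,\mathbb E_Q\|\nabla m(Y)\pi_{V^\perp}\|_{\mathrm F}^2.
$$

By (9), the right side is at most $\epsilon^2$ when $k$ is a sufficiently large constant multiple of $k_*$.

Construct such a chart for every cell and undo the rescaling. At each $y$, select the chart whose output is closest to $m(y)$. Its error is at most that of the chart of the cell containing $X$. Averaging over cells gives $\operatorname{err}_2\le\epsilon$. ∎

### B.2 Proof of Theorem 3(2)

**Step 1. The manifold.** Fix a connected closed smooth hypersurface $\mathcal M_0\subset\mathbb R^{d+1}$ of volume one that contains a flat cube $[-4r_0,4r_0]^d\times\{0\}$. A rescaled rounded box will do. Write $\mathcal C_i=[-ir_0,ir_0]^d\times\{0\}$. Fix a smooth $\chi$ with compact support in $(0,1)^d$, such that $\int\chi=0$ and $\int\chi^2=1$.

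For an integer $K\ge1$ and a small constant $c_1$, set

$$
n=K^d,\qquad\delta=\sigma/K,\qquad a=c_1\delta^q\tau^{1-q}.
$$

Index the standard basis of $\mathbb R^n$ by $(\mathbb Z/K\mathbb Z)^d$. On each grid cube $\delta(w+[0,1]^d)$ contained in $\mathcal C_3$, with $w\in\mathbb Z^d$, define

$$
g(u)=a\,\chi(u/\delta-w)\,e_{w\bmod K}.
$$

Set $g=0$ elsewhere on $\mathcal M_0$. Let $\mathcal M\subset\mathbb R^{d+1+n}$ be the graph of $g$, and let $P$ be uniform on it. In operator norm,

$$
|g|\le Ca\le\sigma,\qquad\|\nabla^ig\|\le Cc_1\tau^{1-i}\quad(1\le i\le q).\tag{10}
$$

We check that $P\in\mathcal P_q(\tau)$ when $c_1$ and $\tau$ are small.

- *Density.* By (10), the volume of $\mathcal M$ lies in $[1,C_f]$.
- *Reach.* The inequality in (F1) is trivial for points at distance at least $2\tau$. For a closer pair, either both base points lie in $\mathcal C_4$, where it follows from (10) and Taylor's theorem, or both lie outside $\mathcal C_3$, where $\mathcal M$ agrees with $\mathcal M_0$.
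- *Geodesics.* Over $\mathcal C_4$, divide lengths by $\tau$. The derivatives of $g$ of orders $1,\dots,q$ are then bounded by $Cc_1$. A unit-speed geodesic $(u,g(u))$ solves $(I+\nabla g^\top\nabla g)u''=-\nabla g^\top\nabla^2g[u',u']$. Repeated differentiation bounds its derivatives of orders $2,\dots,q$ by $Cc_1\le1$, independently of $n$. Elsewhere, the required bounds hold because $\mathcal M_0$ is fixed.

**Step 2. The response to normal noise.** Write $y=(y_0,y_1)\in\mathbb R^{d+1}\times\mathbb R^n$, and let $m_1$ be the second block of $m$. Suppose $y_0$ is within $\sigma$ of some $x_0\in\mathcal C_1$, and $|y_1|_\infty\le K\tau$.

Each value of $g$ has at most one nonzero coordinate, so $|\langle y_1,g\rangle|+|g|^2\le CK\tau a+\sigma^2\le C\sigma^2$. The posterior density of the base point $x\in\mathcal M_0$ is therefore within constant factors of

$$
\sigma^{-d}\exp\big(-|y_0-x|^2/(2\sigma^2)\big).
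$$

For $v\in\mathbb R^n$, the function $\langle v,g\rangle$ has mean zero and mean square $a^2|v|^2/n$ on every complete period cube of side $\sigma$. On an incomplete cube, its squared integral is no larger. The cube containing $x_0$ gives a lower bound on the posterior variance, and summing Gaussian weights over all cubes gives an upper bound. By (2),

$$
c\lambda I\preceq\nabla_{y_1}m_1\preceq C\lambda I,\qquad
\lambda=\frac{a^2}{n\sigma^2}=c_1^2\,\kappa^{2q-2}n^{-1-2q/d}.\tag{11}
$$

Write $X=(x_0,g(x_0))$ and $Z=(Z_0,Z_1)$. With probability at least $c$, we have $x_0\in\mathcal C_1$ and $|Z_0|\le1$. Condition on such $x_0$ and $Z_0$. If $D>d+1+n$, pad $\mathcal M$ with zeros and condition also on the additional noise coordinates, which do not affect $m$. The convex set

$$
G=\{z\in\mathbb R^n:\ |z|\le2\sqrt n,\ \ |z|_\infty\le K/(2\kappa)\}
$$

satisfies $\mathbb P(Z_1\notin G)\le\frac14+2K^de^{-K^2/(8\kappa^2)}\le\frac12$ for small $\kappa$. On $G$, the point $y_1=g(x_0)+\sigma z$ obeys $|y_1|_\infty\le K\tau$. Integrating (11) along segments shows that $\Psi(z)=m_1(y_0,g(x_0)+\sigma z)/(\sigma\lambda)$ satisfies

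$$
c|z-z'|\le|\Psi(z)-\Psi(z')|\le C|z-z'|\qquad(z,z'\in G).\tag{12}
$$

**Step 3. Every small model fails.** Suppose $k\le n/2$ and $\log N\le n$, and let $\zeta>0$ be a small constant. Call an expert *successful* if $Z_1\in G$ and its output is within $\zeta\sigma\lambda\sqrt n$ of $m(Y)$. We use the volume bound that a set of diameter $s\sqrt{n'}$ in $\mathbb R^{n'}$ has standard Gaussian measure at most $(Cs)^{n'}$.

If the expert depends on only $k$ linear functionals, condition also on the projection of $Z_1$ onto the span of their $\mathbb R^n$-blocks. Its output is then fixed. By (12), the successful values of $Z_1$ form a set of diameter at most $C\zeta\sqrt n$. At least $n/2$ Gaussian coordinates remain free, so success has probability at most $(C\zeta)^{n/2}$.

If the expert takes values in an affine subspace of dimension at most $k$, success requires $\Psi(Z_1)$ to lie within $\zeta\sqrt n$ of a fixed affine subspace of $\mathbb R^n$ of dimension at most $k$. By (12), $\Psi(G)$ has diameter at most $C\sqrt n$. Its relevant part is thus covered by $(C/\zeta)^k$ balls of radius $2\zeta\sqrt n$. Each ball has a preimage of Gaussian measure at most $(C\zeta)^n$, again by (12). Success has probability at most $(C\zeta)^{n/2}$ in this case too.

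Choose $\zeta$ so that $e^n(C\zeta)^{n/2}\le1/4$ for all $n\ge1$. With conditional probability at least $1/4$, we have $Z_1\in G$ and no expert succeeds. Whatever the selector does,

$$
\operatorname{err}_2(\hat m)\ge c\lambda\sqrt n\ge c\,\kappa^{2q-2}n^{-1/2-2q/d}.\tag{13}
$$

Finally, take $K=\lfloor(c_2k_*)^{1/d}\rfloor$. For a sufficiently small constant $c_2$ and $D\ge C$, we have $d+1+n\le D$, and the right side of (13) exceeds $\epsilon$. The hypotheses make $k_*$ large enough that $K\ge1$, so $n\ge2^{-d}c_2k_*$. Any expert model with $\operatorname{err}_2\le\epsilon$ must therefore have $k>n/2$ or $\log N>n$. In either case, $k+\log N\ge ck_*$. ∎
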